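# A Short Proof of the Information Loss Bound for Transfer Learning in Gaussian Process Decentralized Data Fusion

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the theorem of Ouyang and Low (2018), which bounds the information lost when a Gaussian process summary is moved from one support set to another. We write each entry of the error matrix as the covariance of a prediction residual with an increment of the process, and apply the Cauchy–Schwarz inequality once. Summing over the entries gives a bound that is at most a single one of the four terms in the original bound. The same argument yields a second-order bound with an optimal constant. It also determines, up to a constant factor, how much noise on the support set the theorem tolerates.

## 1 Introduction

Mobile agents that monitor a large environmental phenomenon collect more data than they can afford to exchange. *Gaussian process decentralized data fusion* (GP-DDF) lets them exchange small summaries built on a shared *support set* of locations (Chen et al. 2015). Ouyang and Low (2018) freed the agents from sharing one support set by showing how to transfer a summary between two of them. Their main theorem bounds the error of the low-rank covariance approximation behind this transfer.

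Several lines of work study such errors. For symmetric kernel matrices, Zhang, Tsang, and Kwok (2008) related the Nyström error to the quality of a clustering. For rectangular matrices, Cai, Chow, and Xi (2023; 2024) gave entrywise bounds in terms of distances to the support set. Their constants involve the (pseudo)inverse of the kernel matrix on that set. Bounding a posterior *variance* through the nearest observation is classical (Williams and Vivarelli 2000), and Kohout (2026) recently used this idea for kernel mean embeddings.

However, the only proof of Ouyang and Low's theorem that we know of is their own, which adapts the clustering analysis of Zhang, Tsang, and Kwok. It has three stages: (a) covariances at nearby pairs of locations are compared by the mean value theorem; (b) the clusters are padded with virtual locations and the error matrix is cut into square blocks; and (c) each block is expanded around the covariance matrix of the support set, three perturbation matrices are estimated, and the blocks are recombined by Jensen's inequality.

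The contribution of this paper is a proof that needs none of these stages (Section 3 and Appendix A): (a) its only analytic estimate is $1-e^{-t}\le t$; (b) it treats one entry at a time, so the clusters enter only in a final count; and (c) it never takes the norm of an inverse matrix. The tools are standard, and the conclusion is stronger than the original one. Section 4 examines tightness and identifies the steps that the proof shares with earlier work.

## 2 Background and Notations

**Gaussian Processes (GPs).** Let $\mathcal X\subseteq\mathbb R^p$ be the domain of the phenomenon. A measurement at $x\in\mathcal X$ is the sum of a prior mean, a signal $F_x$, and independent noise of variance $\sigma_n^2$. The signal is a zero-mean GP with the squared exponential covariance

$$
k_{xx'}\triangleq\operatorname{cov}[F_x,F_{x'}]=\sigma_s^2\exp\!\big(-\tfrac12\|\Lambda^{-1}(x-x')\|^2\big), \tag{1}
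$$

where $\sigma_s^2>0$ and $\Lambda$ is the diagonal matrix of length-scales. For finite $\mathcal A,\mathcal B\subset\mathcal X$, let $F_{\mathcal A}$ be the column vector $(F_x)_{x\in\mathcal A}$, and let $\Sigma_{\mathcal A\mathcal B}\triangleq(k_{xx'})_{x\in\mathcal A,\,x'\in\mathcal B}$.

These matrices contain no noise term. This is the convention under which Ouyang and Low establish their theorem, as stated at the start of the proof of their Lemma 1. Section 4.1 shows that the theorem fails without it, and Proposition 1 covers a noisy support set.

**Transfer Between Support Sets.** Agent $i$ has observed the locations $\mathcal D_i$ and summarized its data on a support set $\mathcal S$. It now needs a summary on a support set $\mathcal S'$. All three sets are finite and nonempty. The covariance matrix $\Sigma_{\mathcal S\mathcal S}$ is invertible, as the transfer presupposes, and is therefore positive definite. Since the raw data are no longer available, the agent uses $\Sigma_{\mathcal S'\mathcal S}\Sigma_{\mathcal S\mathcal S}^{-1}\Sigma_{\mathcal S\mathcal D_i}$ in place of $\Sigma_{\mathcal S'\mathcal D_i}$.

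**Definition 1 (Information Loss).** The information loss is the Frobenius norm of

$$
R\triangleq\Sigma_{\mathcal S'\mathcal D_i}-\Sigma_{\mathcal S'\mathcal S}\Sigma_{\mathcal S\mathcal S}^{-1}\Sigma_{\mathcal S\mathcal D_i}.
$$

**Definition 2 (Clusters and Quantization Errors).** For $x\in\mathcal X$, let $c(x)$ minimize $\|\Lambda^{-1}(x-s)\|$ over $s\in\mathcal S$, with ties broken arbitrarily, and let $d_x$ be the minimum value. The quantization errors are

$$
\epsilon_{\mathcal D_i}\triangleq\frac1{|\mathcal D_i|}\sum_{x\in\mathcal D_i}d_x^2,
\qquad
\epsilon_{\mathcal S'}\triangleq\frac1{|\mathcal S'|}\sum_{x\in\mathcal S'}d_x^2 .
$$

The largest cluster sizes are

$$
T\triangleq\max_{s\in\mathcal S}|\{x\in\mathcal D_i: c(x)=s\}|,
\qquad
T'\triangleq\max_{s\in\mathcal S}|\{x\in\mathcal S': c(x)=s\}| .
$$

Ouyang and Low print $\arg\max$ when defining $T$ and $T'$, but use both as these sizes.

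## 3 Information Loss via Prediction Residuals

**Loss from Low-Rank Approximation.** Suppose that $F_{x'}$ is predicted from $F_{\mathcal S}$. The entry $R_{x'x}$ is the covariance of the prediction residual with $F_x$. The residual is uncorrelated with $F_{\mathcal S}$, so we may replace $F_x$ by the increment $F_x-F_{c(x)}$, which is small when $x$ is near $\mathcal S$. This gives our main result, in which (3) is exactly Theorem 1 of Ouyang and Low (2018).

**Theorem 1.** *For the covariance function (1),*

$$
\|R\|_F\le\sigma_s^2\sqrt{|\mathcal S'|\,|\mathcal D_i|\,\epsilon_{\mathcal D_i}}\,. \tag{2}
$$

*Consequently,*

$$
\|R\|_F\le\sqrt{3/e}\,\sigma_s^2|\mathcal S|TT'\Big(\sqrt{\epsilon_{\mathcal S'}}+\sqrt{\epsilon_{\mathcal S'}+\epsilon_{\mathcal D_i}}+\sqrt{\epsilon_{\mathcal D_i}}+\sigma_s^2\|\Sigma_{\mathcal S\mathcal S}^{-1}\|_F|\mathcal S|\sqrt{3\epsilon_{\mathcal S'}\epsilon_{\mathcal D_i}/e}\Big). \tag{3}
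$$

Appendix A contains the whole proof. Unlike (3), the bound (2) does not involve $\|\Sigma_{\mathcal S\mathcal S}^{-1}\|_F$, which diverges when two support locations approach each other. Adding a location to $\mathcal S$ never increases (2).

*Remark.* The proof uses (1) only to evaluate two variances. For any covariance function with $\Sigma_{\mathcal S\mathcal S}$ invertible, it gives

$$
\|R\|_F^2\le\sum_{x'\in\mathcal S'}\operatorname{var}[F_{x'}]\;\sum_{x\in\mathcal D_i}\operatorname{var}[F_x-F_{c(x)}].
$$

**Second-Order Loss and Noisy Support Sets.** The next result is not needed for Theorem 1. It improves the bound when both $\mathcal S'$ and $\mathcal D_i$ are near $\mathcal S$, and it allows noise on the diagonal of $\Sigma_{\mathcal S\mathcal S}$. For $\rho\ge0$, let

$$
R^\rho\triangleq\Sigma_{\mathcal S'\mathcal D_i}-\Sigma_{\mathcal S'\mathcal S}(\Sigma_{\mathcal S\mathcal S}+\rho\sigma_s^2I)^{-1}\Sigma_{\mathcal S\mathcal D_i}.
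$$

Then $R^0=R$. When the three sets are pairwise disjoint, taking $\rho=\sigma_n^2/\sigma_s^2$ amounts to building all four matrices from the covariances of the noisy measurements.

**Proposition 1.** *Let $a\triangleq\epsilon_{\mathcal S'}+\rho$ and $b\triangleq\epsilon_{\mathcal D_i}+\rho$. Then*

$$
\|R^\rho\|_F\le\sigma_s^2\sqrt{|\mathcal S'|\,|\mathcal D_i|\,\min\{a,\,b,\,ab\}}\,. \tag{4}
$$

*If $\rho^2\le\epsilon_{\mathcal S'}+\epsilon_{\mathcal D_i}$, then (3) remains true with $\Sigma_{\mathcal S\mathcal S}+\rho\sigma_s^2I$ in place of $\Sigma_{\mathcal S\mathcal S}$ on both sides.*

We prove this in Appendix B. For fixed locations, $\rho=0$, and $\Lambda=\ell I$, it shows that the loss is $\mathcal O(\ell^{-2})$ as the length-scale $\ell$ grows.

## 4 Example and Discussion

### 4.1 A Three-Location Example

Take $\sigma_s=1$, $\Lambda=I$, $\mathcal S=\{0\}$, $\mathcal S'=\{hu\}$, and $\mathcal D_i=\{-hu\}$, where $u$ is a unit vector and $0<h\le1$. Kohout (2026, Proposition 2.9) tests a different bound on the same configuration. Here $T=T'=1$, $\epsilon_{\mathcal S'}=\epsilon_{\mathcal D_i}=h^2$, and

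$$
R^\rho=e^{-2h^2}-\frac{e^{-h^2}}{1+\rho}.
$$

With or without noise, the right side of (3) is $Ch+\mathcal O(h^2)$, where $C=(2+\sqrt2)\sqrt{3/e}<3.6$.

**Tightness.** For $\rho=0$, the loss is $h^2+\mathcal O(h^4)$ and the right side of (4) is $h^2$. So the leading constant in (4) cannot be lowered, whereas (3) overestimates this loss by a factor of order $1/h$.

**Effect of Noise.** For fixed $\rho>0$, the loss tends to $\rho/(1+\rho)$ as $h\to0$, while the right side of (3) tends to zero. Hence (3) cannot hold for arbitrary noise in $\Sigma_{\mathcal S\mathcal S}$. Even $\rho=4h$ gives a loss of $4h+\mathcal O(h^2)$, which violates (3) for small $h$. In that case $\rho^2=8(\epsilon_{\mathcal S'}+\epsilon_{\mathcal D_i})$, so the condition in Proposition 1 cannot be relaxed by a factor of $8$.

### 4.2 Comparison with the Closest Arguments

**Entrywise Bounds.** Cai, Chow, and Xi (2024, Section 3.2) also use the vanishing of the posterior covariance on $\mathcal S$ to subtract its value at the nearest support location. They then estimate gradients term by term and obtain, in our notation,

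$$
|R_{x'x}|\le e^{-1/2}\big(1+\sqrt{|\mathcal S|}\,\|\Sigma_{\mathcal S\mathcal S}^{-1}\Sigma_{\mathcal Sx'}\|\big)\,\sigma_s^2d_x .
$$

This leaves the norm of the prediction weights to be controlled. Treating the residual as one random variable gives $|R_{x'x}|\le\sigma_s^2d_x$, with no gradient estimate and no such norm.

**Posterior Variance Bounds.** Kohout (2026, Theorem 2.6) bounds the posterior variance at $x$ by $\sigma_s^2d_x^2$ and averages this into a quantization error. His argument identifies the variance with a squared distance to a subspace of a reproducing kernel Hilbert space. It then compares that distance with the best approximation from one location.

The posterior covariance is itself a positive semidefinite kernel (see, e.g., Epperly 2025, Proposition 5.13). Combining the two facts is another way to reach (2) and the case $\rho=0$ of (4), although we have not seen this done for (3). We therefore claim no new principle behind these inequalities. Appendix A bypasses the identification and the best-approximation step, because it needs only the trivial bound $\sigma_s^2$ on the posterior variance. Applying Cauchy–Schwarz to a residual is the usual device behind power function estimates in kernel interpolation (Wu and Schaback 1993).

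## 5 Conclusion

The information loss bound of Ouyang and Low follows from one application of the Cauchy–Schwarz inequality and a count of the locations. Three of its four terms can be deleted, and its factor $\sqrt{3/e}\,|\mathcal S|TT'$ can be reduced to $\sqrt{|\mathcal S'||\mathcal D_i|}$. The same argument gives a second-order bound with an optimal constant and accounts for noise on the support set.

## Appendix A: Proof of Theorem 1

Fix $x'\in\mathcal S'$ and $x\in\mathcal D_i$, and let $Z\triangleq F_{x'}-\Sigma_{x'\mathcal S}\Sigma_{\mathcal S\mathcal S}^{-1}F_{\mathcal S}$. Expanding the covariances gives

$$
\operatorname{cov}[Z,F_x]=R_{x'x},\qquad
\operatorname{cov}[Z,F_{\mathcal S}]=0,\qquad
\operatorname{var}[Z]=\sigma_s^2-\Sigma_{x'\mathcal S}\Sigma_{\mathcal S\mathcal S}^{-1}\Sigma_{\mathcal Sx'}\le\sigma_s^2 .
$$

Since $c(x)\in\mathcal S$, the Cauchy–Schwarz inequality, (1), and $1-e^{-t}\le t$ yield

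$$
R_{x'x}^2=\operatorname{cov}[Z,\,F_x-F_{c(x)}]^2
\le\sigma_s^2\operatorname{var}[F_x-F_{c(x)}]
=2\sigma_s^4\big(1-e^{-d_x^2/2}\big)
\le\sigma_s^4d_x^2 .
$$

Summing over $x'\in\mathcal S'$ and $x\in\mathcal D_i$ proves (2).

There are $|\mathcal S|$ clusters, so $|\mathcal D_i|\le|\mathcal S|T$ and $|\mathcal S'|\le|\mathcal S|T'$. As $TT'\ge1$ and $3>e$, the right side of (2) is at most $\sqrt{3/e}\,\sigma_s^2|\mathcal S|TT'\sqrt{\epsilon_{\mathcal D_i}}$. This is one of the four nonnegative terms on the right side of (3). $\square$

## Appendix B: Proof of Proposition 1

For $s\in\mathcal S$, let $G_s\triangleq F_s+\xi_s$, where the $\xi_s\sim\mathcal N(0,\rho\sigma_s^2)$ are independent of each other and of the signal. The covariance matrix of $G_{\mathcal S}$ is $M\triangleq\Sigma_{\mathcal S\mathcal S}+\rho\sigma_s^2I$. For any $x',x\in\mathcal X$, put

$$
Z\triangleq F_{x'}-\Sigma_{x'\mathcal S}M^{-1}G_{\mathcal S},
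\qquad
r_{x'x}\triangleq\operatorname{cov}[Z,F_x]=k_{x'x}-\Sigma_{x'\mathcal S}M^{-1}\Sigma_{\mathcal Sx}.
$$

Thus $R^\rho=(r_{x'x})_{x'\in\mathcal S',\,x\in\mathcal D_i}$. As in Appendix A, we have $\operatorname{cov}[Z,G_{\mathcal S}]=0$ and $\operatorname{var}[Z]=r_{x'x'}\le\sigma_s^2$, and so

$$
r_{x'x}^2=\operatorname{cov}[Z,\,F_x-G_{c(x)}]^2\le r_{x'x'}\,\sigma_s^2(d_x^2+\rho). \tag{5}
$$

Setting $x=x'$ in (5) shows that $r_{x'x'}\le\sigma_s^2(d_{x'}^2+\rho)$. The two bounds on $r_{x'x'}$ give $\sum_{x'\in\mathcal S'}r_{x'x'}\le\sigma_s^2|\mathcal S'|\min\{1,a\}$. Summing (5) over $\mathcal S'\times\mathcal D_i$ therefore gives

$$
\|R^\rho\|_F^2\le\sigma_s^4|\mathcal S'||\mathcal D_i|\min\{b,\,ab\}.
$$

Exchanging $\mathcal S'$ and $\mathcal D_i$ transposes $R^\rho$ and swaps $a$ with $b$, which completes the proof of (4).

Now let $\epsilon\triangleq\epsilon_{\mathcal S'}+\epsilon_{\mathcal D_i}$ and suppose that $\rho^2\le\epsilon$, so that $a,b\le\epsilon+\sqrt\epsilon$. If $\epsilon\le1$, then $ab\le4\epsilon$. If $\epsilon>1$, then $a\le2\epsilon$. In both cases, (4) and the count in Appendix A give

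$$
\|R^\rho\|_F\le2\sigma_s^2|\mathcal S|TT'\sqrt\epsilon
\le\sigma_s^2|\mathcal S|TT'\big(\sqrt{\epsilon_{\mathcal S'}}+\sqrt\epsilon+\sqrt{\epsilon_{\mathcal D_i}}\big).
$$

This is at most the sum of the first three terms on the right side of (3), and the fourth term is nonnegative. $\square$
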